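# WHAT A SKETCH CHOOSES TO ASK: ACTIVE PREFERENCE QUERIES, FREQUENT DIRECTIONS AND LÖWNER ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketched active preference optimization selects the query that is most uncertain under a Frequent Directions sketch of size $l$, and then inserts that query into the same sketch. The sketch thus chooses its own input. We study where this feedback loop leads. With a fixed regularizer, it drives the sketching error to within an $O(\log l)$ factor of the largest value that any query sequence can produce. If the shrinkage is added back to the regularizer, the loop instead solves a convex program. The rescaled sketch converges to the $l$-Löwner ellipsoid of the query pool, and the query frequencies become optimal for Nikolov's relaxation of the maximum subdeterminant problem, at a rate independent of the dimension. This extends the Kiefer–Wolfowitz–Wynn theory to sketches and gives a dimension-free sub-optimality bound. It also yields a deterministic $e^{l+o(l)}$-approximation to the largest $l\times l$ principal minor of an $n\times n$ positive semidefinite matrix that reads only $O(nl\log\log l)$ entries. This count is optimal up to the factor $\log\log l$.

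## 1 INTRODUCTION

Active preference optimization spends its labels on the comparisons about which the reward model is least certain (Das et al., 2025; Lee et al., 2025). With a full curvature matrix and fixed curvature weights, this is the algorithm of Wynn (1970). Its query frequencies approach a D-optimal design, its information matrix takes the shape of the Löwner ellipsoid of the pool, and its largest uncertainty after $T$ rounds is asymptotically $d/T$. No design does better (Kiefer & Wolfowitz, 1960).

For language-model features, a $d\times d$ matrix is expensive. GeoSRM-A (Anonymous, 2027) therefore measures uncertainty with a Frequent Directions (FD) sketch of size $l\ll d$. Its guarantee depends on the spectral error $\Delta_l$ of the accumulated curvature.

**Motivation.** In the active setting, $\Delta_l$ is not a fixed property of the data. It depends on the queries, and the queries depend on what the sketch has discarded. The loop also cannot be analyzed as a small perturbation of Wynn's algorithm. The sketching error can be as large as the small eigenvalues of the metric, and those eigenvalues decide which query is selected. This leads to our question:

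*Which experimental design does a sketch produce when it selects its own queries?*

**Contributions.** The answer depends on one scalar, the accumulated shrinkage.

- **A fixed regularizer nearly maximizes the sketching error.** On every pool that spans at least $l$ dimensions, the error of GeoSRM-A grows linearly. Its rate is within $O(\log l)$ of the worst possible (Theorem 1).
- **A Kiefer–Wolfowitz–Wynn theorem for sketches.** With the shrinkage added back, the rescaled sketch converges to the $l$-Löwner ellipsoid of Nikolov (2015). The largest sketched uncertainty is asymptotically $l/T$, which is optimal (Theorem 2).
- **Applications.** We bound the policy sub-optimality by the geometry of the pool, with no dependence on $d$ (Theorem 3). We also attain Nikolov's ratio for the maximum subdeterminant at nearly the cost of the greedy algorithm, whose ratio is $l^{\Theta(l)}$ (Theorem 4).

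## 2 PRELIMINARIES AND PROBLEM SETUP

Fix $1\le l\le d$. For $A\succeq0$, let $\sigma_1(A)\ge\dots\ge\sigma_d(A)$ be its eigenvalues. Write $\langle A,A'\rangle=\operatorname{Tr}(AA')$ and

$$D_l(A)=\Big(\prod_{i\le l}\sigma_i(A)\Big)^{1/l}.$$

### 2.1 Query Pools

A *pool* $\mathcal Q$ is a finite set of positive semidefinite (PSD) $d\times d$ matrices of rank less than $K$. A *design* is an element of its convex hull. The largest uncertainty under a metric $A\succ0$ is

$$m(A)=\max_{Q\in\mathcal Q}\langle Q,A^{-1}\rangle.$$

In rounds $t=0,1,\dots$, the learner adds a matrix $X_t$ with $0\preceq X_t\preceq Q_t$ for some $Q_t\in\mathcal Q$. Put $H_T=\sum_{t<T}X_t$. For $\gamma\in(0,1]$, the run is *$\gamma$-greedy* for metrics $(A_t)$ if $\langle X_t,A_t^{-1}\rangle\ge\gamma\,m(A_t)$ for all $t$. It is *greedy* if $\gamma=1$, in which case $X_t=Q_t$.

**The preference pool.** In the model of Anonymous (2027), rewards are $\phi(x,a)^\top\theta^\star$ with $\|\phi\|\le1$ and $\|\theta^\star\|\le B$, and rankings follow the Plackett–Luce law. We take finitely many contexts. A query consists of a context and between $2$ and $K$ actions. Its matrix is

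$$Q=\tfrac14\sum zz^\top,$$

where $z$ ranges over the feature differences of its unordered pairs. Let $q=\binom K2$ and $\kappa=2+2\cosh(2B)$. Then $\operatorname{Tr}Q\le q$, and all logistic curvature weights lie in $[1/\kappa,1/4]$.

GeoSRM-A uses moving weights and builds its assortments heuristically. It is nevertheless $\gamma$-greedy for this pool with $\gamma=16/(\kappa^2q)$ (Lemma 4).

### 2.2 Matrix Sketching

Standard FD (Liberty, 2013) stores $C\succeq0$ of rank less than $l$, together with the total shrinkage $R$. Both start at zero. To insert a row $x$, choose a rank-$l$ orthogonal projection $\Pi$ whose range contains that of $C+xx^\top$, and set

$$\rho=\sigma_l(C+xx^\top),\qquad C\leftarrow C+xx^\top-\rho\Pi,\qquad R\leftarrow R+\rho.$$

A matrix $X_t=\sum xx^\top$ is inserted row by row. Let $(C_t,R_t)$ be the state after $t$ rounds. Averaging the projections shows that

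$$H_t=C_t+R_tW_t,\qquad W_t\in\mathcal W:=\{W:0\preceq W\preceq I,\ \operatorname{Tr}W=l\}.\tag{1}$$

The spectral error, and its largest value over the pool, are

$$\Delta_l(\Sigma)=\min_{0\le k<l}\frac{\sum_{i>k}\sigma_i(\Sigma)}{l-k},\qquad \Delta_l^\star=\max_{\text{designs }\Sigma}\Delta_l(\Sigma).$$

### 2.3 Löwner Ellipsoids

A matrix $E\succ0$ *encloses* the pool if $m(E)\le1$. For a pool of matrices $xx^\top$, this says that the ellipsoid $\{v:v^\top E^{-1}v\le1\}$ contains every $x$. Following Nikolov (2015), define

$$Y=\min\{D_l(E):E\text{ encloses }\mathcal Q\},\qquad \Phi_l(\Sigma)=\prod_{i\le l}\max\{\sigma_i(\Sigma),\Delta_l(\Sigma)\}^{1/l}.$$

Nikolov introduced the criterion $l\ln\Phi_l$ as the dual of the ellipsoid problem. The threshold in his definition equals the FD error $\Delta_l$, which gives the form above. For $l=d$, these are the minimum-volume ellipsoid problem and the D-criterion.

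Let $\nu=\min_P\max_Q\langle Q,I-P\rangle$, where $P$ ranges over orthogonal projections of rank $l-1$. We assume that $\nu>0$, which means that the pool spans at least $l$ dimensions. Otherwise FD is exact.

If $P$ projects onto the top $l-1$ eigenvectors of $A\succ0$, then $A^{-1}\succeq(I-P)/\sigma_l(A)$. Also, $m(A)A$ encloses the pool. Hence

$$m(A)\,\sigma_l(A)\ge\nu,\qquad m(A)\,D_l(A)\ge Y.\tag{2}$$

Call $E$ *flat* if $\sigma_l(E)=\sigma_d(E)$. Raising the small eigenvalues of $E$ to $\sigma_l(E)$ preserves both enclosure and $D_l(E)$. By (2) and compactness, a flat minimizer $E^\star$ therefore exists. Theorem 2 shows that it is unique. We call it the *$l$-Löwner ellipsoid*.

## 3 ALGORITHMS

We analyze the query rule first with a fixed regularizer and then with a compensated one.

### 3.1 Sampling with a Fixed Regularizer

GeoSRM-A uses the metric $A_t=\lambda I+C_t$. Every query sequence satisfies

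$$R_T\le\Delta_l(H_T)\le T\Delta_l^\star$$

(Ghashami et al., 2016; see also Lemma 2). Uncertainty sampling nearly attains this ceiling.

**Theorem 1 (Self-inflicted sketching error).** *Suppose $\lambda\ge\max_Q\operatorname{Tr}Q$. Every run that is $\gamma$-greedy for $\lambda I+C_t$ satisfies*

$$\liminf_{T\to\infty}\frac{R_T}{T}\ \ge\ \frac\gamma2\,\max\Big\{\frac{\Delta_l^\star}{1+\ln l},\ \frac\nu l\Big\}.$$

**Remark 1.** The regularizer of GeoSRM-A meets this condition when its coupling coefficient is set to the always-valid value $(q-1)/2$. So its spectral error is $\Theta(T)$ on every pool where the sketch is not exact. The sub-optimality bound in Theorem 1 of Anonymous (2027) then grows with $T$. Wen et al. (2026) showed that heavy spectral tails make sketched bandit bounds vacuous. Theorem 1 shows that the active rule produces nearly the heaviest tail available.

### 3.2 Sampling with a Compensated Regularizer

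We now add the shrinkage back, as Chen et al. (2020) do for linear bandits. Define

$$\alpha_t=\lambda+R_t,\qquad G_t=C_t+\alpha_tI,\qquad m_t=m(G_t),\qquad y_t=D_l(G_t).$$

> **Algorithm 1: Compensated uncertainty sampling**
>
> **Input:** pool $\mathcal Q$, sketch size $l$, regularizer $\lambda>0$.
>
> For $t=0,\dots,T-1$:
> 1. Select $Q_t\in\arg\max_{Q\in\mathcal Q}\langle Q,G_t^{-1}\rangle$.
> 2. Insert $Q_t$ into the sketch to obtain $(C_{t+1},R_{t+1})$.

**Complexity.** The learner stores one scalar in addition to the sketch, so the space remains $O(ld)$.

**Theoretical Guarantee.** Two facts connect FD to $\Phi_l$. The first is that compensated shrinkage preserves the product of the top $l$ eigenvalues.

**Lemma 1.** *Let $C\succeq0$ have rank less than $l$, let $\alpha>0$, and put $G=C+\alpha I$. Suppose that inserting $X$ produces $C'$ with total shrinkage $r$. Put $G'=C'+(\alpha+r)I$ and $J=(D_l(G')/D_l(G))^l$. Then*

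$$G+X\preceq G'\preceq G+X+rI,\qquad J\ge1+\langle X,G^{-1}\rangle,\qquad \ln J\ge\langle X,G'^{-1}\rangle.$$

The second is that $\Phi_l$ is the best value that a decomposition of the form (1) can certify. Call $\Sigma=C+RW$ a *splitting* if $C\succeq0$, $R\ge0$ and $W\in\mathcal W$.

**Lemma 2.** *For every splitting of $\Sigma$ and every $E\succ0$,*

$$\langle\Sigma,E^{-1}\rangle\ \ge\ \sum_{i\le l}\frac{\sigma_i(C)+R}{\sigma_i(E)}\ \ge\ l\,\frac{D_l(C+RI)}{D_l(E)}.\tag{3}$$

*Moreover, $R\le\Delta_l(\Sigma)$ and $D_l(C+RI)\le\Phi_l(\Sigma)$. Some splitting attains both of these last two bounds.*

Our main result uses the error parameter

$$\varepsilon_T=\frac lT\Big(4+\ln\ln(2Kl^4)+\ln\Big(1+\frac Tl\Big)+\frac\lambda\nu\Big).$$

**Theorem 2 (Design produced by the sketch).**

1. *Every query sequence satisfies $l\,\Phi_l(H_T/T)\le Y$ and $m_T\ge l/((1+\varepsilon_T)T)$.*
2. *If $\varepsilon_T\le1/16$, Algorithm 1 satisfies, with universal constants,*
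$$l\,\Phi_l(H_T/T)\ge\big(1-O(\varepsilon_T)\big)Y,\qquad m_T\le\big(1+O(\sqrt{\varepsilon_T})\big)\frac lT.$$
3. *Under Algorithm 1, $\frac lT G_T\to E^\star$. Every query with $\langle Q,(E^\star)^{-1}\rangle<1$ is selected only finitely often.*
4. *If $\varepsilon_T\le1/16$, every run that is $\gamma$-greedy for $(G_t)$ satisfies $l\,\Phi_l(H_T/T)\ge(\gamma-O_\gamma(\varepsilon_T))Y$ and $m_T=O_\gamma(l/T)$.*

**Remark 2.** The directions that accumulate in the sketch are the long axes of $E^\star$. Only queries on its boundary are asked indefinitely.

For $\lambda\le\nu$, a design of efficiency $1-\varepsilon$ takes
$$O\Big(\frac l\varepsilon\Big(\log\frac1\varepsilon+\log\log(2Kl)\Big)\Big)$$
rounds, whatever the dimension, size or conditioning of the pool. This is the rate that Madan et al. (2019) proved for the unsketched greedy algorithm, with $d$ replaced by $l$. It holds even though the sketch discards a constant fraction of its input. Part 4 covers the query rule of GeoSRM-A once its metric is replaced by $G_t$.

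An axis-aligned pool shows the difference between the two rules exactly.

**Proposition 1.** *Let $l<d$ and $\mathcal Q=\{s_i\mathbf e_i\mathbf e_i^\top\}_{i\le d}$ with $s_1>\dots>s_d>0$. Both greedy rules select only indices $i\le l$. With a fixed regularizer, the limiting frequencies are proportional to $1/s_i$, and $R_T/T\to\Delta_l^\star$. With compensation, the limiting frequencies are $1/l$, and $\sigma_l(E^\star)=s_l$.*

## 4 APPLICATIONS

### 4.1 Active Preference Optimization

**Data Collection.** Run Algorithm 1 on the preference pool with $\lambda=q$. Start from $\theta_0=0$. Let $g_t$ be the gradient at $\theta_t$ of the summed logistic losses of all pairs in the observed ranking. With $\eta=\kappa/8$, update

$$\theta_{t+1}=\arg\min_{\|\theta\|\le B}\Big\{g_t^\top\theta+\frac1{2\eta}\|\theta-\theta_t\|^2_{G_{t+1}}\Big\}.$$

Return the policy that is greedy for $\theta_T$. Let $\mathrm{SubOpt}_T$ be its largest reward gap over all contexts.

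**Theorem 3 (Sub-optimality gap).** *For every $T\ge1$,*

$$\mathbb E\,\mathrm{SubOpt}_T\ \le\ \frac{\kappa K\,l\ln(1+T/l)}{2\sqrt T}+4B\sqrt{m_T\alpha_T},$$

*and $m_T\alpha_T\to\sigma_l(E^\star)$.*

*Conversely, for every $l<d$ and $c<1$, there is a pairwise pool with the following property. For every $T$, every estimator that uses these queries has worst-case expected gap at least $cB\sqrt{\sigma_l(E^\star)}$.*

**Remark 3.** The bound of Anonymous (2027) contains $d\Delta_l(H_T)$, which grows linearly by Theorem 1. Here the price of sketching is observable, and its limit is $4B$ times the shortest semi-axis of $E^\star$. For this query rule, that limit is tight up to a factor of four.

### 4.2 Maximum Subdeterminant

Given an $n\times n$ PSD matrix $L$, the task is to find a set $S$ of size $l$ that maximizes $\det L_{S,S}$. This is MAP inference for a fixed-size determinantal point process. We count real arithmetic operations and treat small eigendecompositions as exact.

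**Theorem 4 (Nikolov's ratio from few entries).** *Let $3\le l<n$ and $0<\varepsilon\le1/4$. For some $N=O(l\log\log l+l/\varepsilon)$, a deterministic algorithm reads the diagonal and $N$ columns of $L$, uses $O(nN^2)+\operatorname{poly}(N)$ operations, and returns a set $S$ of size $l$ with*

$$\det L_{S,S}\ \ge\ \Big(\frac{1-2\varepsilon}{e}\Big)^l\max_{|S'|=l}\det L_{S',S'}.$$

*Every deterministic algorithm with a finite approximation ratio reads at least $(n-l)(l-1)/2$ entries on some input.*

**Remark 4.** Taking $\varepsilon$ of order $1/\log\log l$ gives the ratio $e^{l+o(l)}$ from $O(nl\log\log l)$ entries.

Nikolov (2015) obtains this ratio by factorizing all of $L$ and solving a convex program. Li & Xie (2024) apply Frank–Wolfe to a strengthened relaxation, with a full eigendecomposition in each step. Their ratio is better when $n$ is comparable to $l$.

Greedy selection reads $l$ columns and takes $O(nl^2)$ time, but its guarantee is $(l!)^2$ (Çivril & Magdon-Ismail, 2009). Local search guarantees $l^l$ (Li & Xie, 2024).

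## 5 CONCLUSION

When an FD sketch selects its own queries, its regularizer determines what is optimized. A fixed regularizer nearly maximizes the sketching error. A compensated one computes the $l$-Löwner ellipsoid and its dual design in $O(ld)$ space.

## A MORE RELATED WORKS

**Sketching-based Approaches.** Luo et al. (2019) add half of the shrinkage to the regularizer, and Chen et al. (2020) add all of it. Determinant recursions like the one in Lemma 1 are used in that literature to bound regret. The new step here is to match the recursion with the dual pair $(Y,\Phi_l)$, which identifies the limit. The estimator analysis in Theorem 3 is the usual online Newton argument (Hazan et al., 2007).

**Optimal Design and Enclosing Ellipsoids.** For $l=d$, Khachiyan (1996), Todd (2016), Madan et al. (2019) and Bhaskara et al. (2023) analyze Frank–Wolfe, greedy and local-search methods. Our growth recursion and accuracy-halving argument follow this line of work. The $l$-Löwner problem, its dual, the thresholding identity in Lemma 2 and the rounding in Theorem 4 are due to Nikolov (2015).

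**Future Directions.** For a fixed regularizer, we identify the exact limit only on axis-aligned pools. We do not know whether the logarithm in Theorem 1 is necessary. Exact convergence in Theorem 2 requires a fixed pool and exact maximization. For moving curvature weights, we prove only the constant-factor statement in part 4.

## B OMITTED PROOFS FOR SECTION 3

### B.1 Proof of Theorem 1

Write $c_{t,i}=\sigma_i(C_t)$ and $r_t=R_{t+1}-R_t$. For $i\le l$, put

$$\delta_{t,i}=c_{t+1,i}+r_t-c_{t,i}.$$

Apply Lemma 1 to round $t$ with $\alpha=\lambda$. Its Loewner inequality gives $\delta_{t,i}\ge0$. Taking traces gives $\sum_i\delta_{t,i}=\operatorname{Tr}X_t\le\lambda$. Since $\langle X_t,A_t^{-1}\rangle\le1$ and $\ln(1+u)\ge u/2$ on $[0,1]$, the same lemma gives

$$\frac\gamma2\,m(A_t)\le\ln\big(1+\langle X_t,A_t^{-1}\rangle\big)\le\ln\prod_{i\le l}\Big(1+\frac{\delta_{t,i}}{\lambda+c_{t,i}}\Big)\le\sum_{i\le l}\frac{\delta_{t,i}}{\lambda+c_{t,i}}.\tag{4}$$

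**Lower bounds on the uncertainty.** Let $a_t=\sum_{i\le l}(\lambda+c_{t,i})^{-1}$. Apply (3) to a design attaining $\Delta_l^\star$ and to its optimal splitting. This gives $m(A_t)\ge\Delta_l^\star a_t$.

The $c_{t,i}$ decrease in $i$, and $c_{t,l}=0$. So $a_t\ge\max\{(l-i+1)/(\lambda+c_{t,i}),\,1/\lambda\}$ for each $i$. Also, $m(A_t)\ge\nu/\lambda$ by (2). Substituting in (4),

$$\frac{\gamma\Delta_l^\star}2\le\sum_{i\le l}\delta_{t,i}\min\Big\{\frac1{l-i+1},\frac\lambda{\lambda+c_{t,i}}\Big\},\qquad \frac{\gamma\nu}2\le\sum_{i\le l}\delta_{t,i}\,\frac\lambda{\lambda+c_{t,i}}.\tag{5}$$

**Telescoping.** For $b\in(0,1]$, let $F(c)=\int_0^c\min\{b,\,2\lambda/(\lambda+u)\}\,du$. Since $\delta_{t,i}\le\lambda$ and $F$ is $b$-Lipschitz,

$$\delta_{t,i}\min\Big\{b,\frac\lambda{\lambda+c_{t,i}}\Big\}\le F(c_{t,i}+\delta_{t,i})-F(c_{t,i})\le F(c_{t+1,i})-F(c_{t,i})+br_t.$$

Because $c_{T,i}\le\lambda T$, the sum over $t<T$ is at most $bR_T+2\lambda\ln(1+T)$. Use $b=1/(l-i+1)$ in the first part of (5) and $b=1$ in the second. We obtain

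$$\tfrac\gamma2T\Delta_l^\star\le(1+\ln l)R_T+2\lambda l\ln(1+T),\qquad \tfrac\gamma2T\nu\le lR_T+2\lambda l\ln(1+T).$$

Dividing by $T$ proves the theorem. ∎

### B.2 Main Proof of Theorem 2

We use the following growth estimate, proved in Appendix B.3. Put $t_0=l\,(3+\lceil\ln\ln(2Kl^4)\rceil)$.

**Lemma 3.** *A run that is $\gamma$-greedy for $(G_t)$ satisfies $y_{t_0}\ge\gamma Y$ and, for all $t$,*

$$l\,y_t\ge\gamma Y\big(t-t_0-l\ln(1+t/l)\big).$$

**Part 1.** We have $\langle H_t,(E^\star)^{-1}\rangle\le t$. Applying (3) to the optimal splitting of $H_t$ gives $l\,\Phi_l(H_t)\le tY$.

Next apply the first inequality of (3) to the splitting (1). By (2), $\sigma_i(E^\star)\ge\nu$ for $i\le l$. The AM–GM inequality then gives

$$\frac{l\,y_t}{Y}\le\sum_{i\le l}\frac{\sigma_i(G_t)}{\sigma_i(E^\star)}\le t+\frac{l\lambda}\nu.\tag{6}$$

The bound on $m_T$ follows from $m_Ty_T\ge Y$.

**Parts 2 and 4.** Write $\varepsilon=\varepsilon_T$. By Lemma 3 and (6), for all $t\le T$,

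$$\gamma(t-\varepsilon T)\le l\,y_t/Y\le t+\varepsilon T.\tag{7}$$

By Lemma 1, $m_t$ is nonincreasing and $y_{t+1}^l\ge(1+\gamma m_t)\,y_t^l$. Multiplying over the last $j$ rounds, where $1\le j<(1-\varepsilon)T$, gives

$$j\ln(1+\gamma m_T)\le l\ln\frac{(1+\varepsilon)T}{\gamma\,((1-\varepsilon)T-j)}.$$

Note that $l/T\le\varepsilon\le1/16$. Taking $j=\lceil T/2\rceil$ yields $m_T=O_\gamma(l/T)$.

When $\gamma=1$, take instead $j=\lceil\sqrt\varepsilon\,T\rceil\le(\sqrt\varepsilon+\varepsilon)T$. Using $\ln u\le u-1$,

$$\ln(1+m_T)\le\frac lT\cdot\frac{1+2\sqrt\varepsilon}{1-\sqrt\varepsilon-2\varepsilon}.$$

Thus $m_T\le(1+O(\sqrt\varepsilon))\,l/T$.

For the design, Lemma 2 and the bound $m_T\alpha_T\ge\nu$ from (2) give

$$\Phi_l(H_T)\ge D_l(G_T-\lambda I)\ge\Big(1-\frac\lambda{\alpha_T}\Big)y_T\ge\Big(1-\frac{\lambda m_T}\nu\Big)y_T.\tag{8}$$

Here $\lambda m_T/\nu=O_\gamma(\varepsilon)$. Combining (7) and (8) proves both parts.

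**Part 3.** Let $E$ be any flat minimizer. Since $\operatorname{Tr}C_T+lR_T=\operatorname{Tr}H_T=O(T)$, the triples $(lC_T/T,\ lR_T/T,\ W_T)$ are bounded. Let $(\bar C,\bar R,\bar W)$ be a limit point, and put $\bar G=\bar C+\bar RI$.

The rank of $\bar C$ is less than $l$, so $\bar G$ is flat. By (7), $D_l(\bar G)=Y=D_l(E)$. By enclosure, $\langle\bar C+\bar R\bar W,E^{-1}\rangle\le l$. Hence both inequalities in (3) are equalities.

Equality in AM–GM gives $\sigma_i(\bar G)=\sigma_i(E)$ for $i\le l$. Flatness extends this to all $i$, so $\det(E^{-1}\bar G)=1$.

The first inequality of (3) is a sum of separate bounds for $\bar C$ and $\bar R\bar W$. So $\langle\bar C,E^{-1}\rangle=\sum_i\sigma_i(\bar C)/\sigma_i(E)$. Adding $\bar R\operatorname{Tr}E^{-1}$ gives $\operatorname{Tr}(E^{-1}\bar G)=d$.

The eigenvalues of $E^{-1/2}\bar GE^{-1/2}$ thus have arithmetic and geometric mean $1$, so $\bar G=E$. This proves both convergence and the uniqueness of $E^\star$.

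Finally, $(T/l)\langle Q,G_T^{-1}\rangle\to\langle Q,(E^\star)^{-1}\rangle$, whereas $(T/l)\,m_T\to1$. A query whose limit is below $1$ is eventually never a maximizer. ∎

### B.3 Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** Consider a single row $x$, and let $h=x^\top G^{-1}x$. Then

$$G'=G+xx^\top+\rho(I-\Pi).\tag{9}$$

The range of $\Pi$ is invariant under $G$ and $G'$, and it carries the top $l$ eigenvalues of each. The matrix determinant lemma on this range gives $J=1+h$.

On the same range, $G'\preceq(1+h)G$. Comparing smallest eigenvalues there gives $\alpha+\rho\le(1+h)\alpha$. Hence $G'\preceq(1+h)G$ on all of $\mathbb R^d$.

Now insert rows $x_1,x_2,\dots$, with intermediate metrics $G^{(p)}$. Put $h_p=x_p^\top(G^{(p-1)})^{-1}x_p$ and $J_p=\prod_{j\le p}(1+h_j)$. Since $G^{(p-1)}\preceq J_{p-1}G$,

$$J_p-J_{p-1}=J_{p-1}h_p\ge x_p^\top G^{-1}x_p.$$

Since $G'\succeq G^{(p-1)}+x_px_p^\top$,

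$$x_p^\top G'^{-1}x_p\le\frac{h_p}{1+h_p}\le\ln(1+h_p).$$

Summing (9) and these two inequalities over $p$ proves the three claims. ∎

**Proof of Lemma 2.** Lemma 5(i) gives $\langle C,E^{-1}\rangle\ge\sum_{i\le l}\sigma_i(C)/\sigma_i(E)$. It also gives $\langle W,E^{-1}\rangle\ge\sum_{i\le l}1/\sigma_i(E)$, because the eigenvalues of $W$ lie in $[0,1]$ and sum to $l$. Together with AM–GM, this proves (3).

From $\Sigma\succeq RW$ we get $\sum_{i>k}\sigma_i(\Sigma)\ge R(l-k)$. So $R\le\Delta:=\Delta_l(\Sigma)$. If $\Delta=0$, then $\Sigma$ has rank less than $l$, and the remaining claims are immediate.

Suppose $\Delta>0$, and write $\sigma_i=\sigma_i(\Sigma)$. Every ratio in the definition of $\Delta$ is at least $\sigma_l$. So the number $j$ of eigenvalues above $\Delta$ is less than $l$. If $k$ attains the minimum, then

$$l\Delta\le j\Delta+\sum_{i>j}\sigma_i=\sum_i\min\{\sigma_i,\Delta\}\le k\Delta+\sum_{i>k}\sigma_i=l\Delta.\tag{10}$$

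Hence $C_0=(\Sigma-\Delta I)_+$ and $R_0=\Delta$ define a splitting. The matrix $E=C_0+\Delta I$ has $D_l(E)=\Phi_l(\Sigma)$, and $\langle\Sigma,E^{-1}\rangle=l$ by (10). Using this $E$ in (3) shows that $D_l(C+RI)\le\Phi_l(\Sigma)$ for every splitting. ∎

**Proof of Lemma 3.** We first show that $l$ rounds remove all dependence on conditioning:

$$y_l\ge\frac{\gamma Y}{2Kl^4}.\tag{11}$$

*A reference frame.* Let $M=\frac1l\sum_{t<l}G_t^{-1}/m_t$. Then $M^{-1}$ encloses the pool. Scale its top $l$ orthogonal eigenvectors $z_1,\dots,z_l$ so that $z_i^\top Mz_i=1$. Their Gram determinant is $D_l(M^{-1})^l\ge Y^l$. Moreover, $z_i^\top G_t^{-1}z_i\le lm_t$ for all $t<l$.

Call a vector $u$ *settled at time $t$* if $uu^\top\preceq G_t$. Settled vectors remain settled. At time $t$ we maintain $l$ independent columns, consisting of $t$ settled vectors and $l-t$ of the $z_i$.

*One exchange.* Divide the remaining $z_i$ by $\sqrt{lm_t}$, and call the resulting $d\times l$ matrix $U$. All its columns are now settled, so $UU^\top\preceq lG_t$. Hence

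$$\operatorname{Tr}(U^\top U)^{-1}\ge\frac1{\sigma_l(UU^\top)}\ge\frac1{l\alpha_t}.$$

Since $X_t$ has rank less than $K$, the top eigenpair of $G_t^{-1/2}X_tG_t^{-1/2}$ provides a vector $x$ with $xx^\top\preceq X_t$ and $x^\top G_t^{-1}x\ge\gamma m_t/K$. Write $x=Ua+v$ with $U^\top v=0$. Then

$$x^\top G_t^{-1}x\le2l\|a\|^2+2\|v\|^2/\alpha_t.$$

Replacing column $i$ of $U$ by $x$ multiplies the Gram determinant by $a_i^2+\|v\|^2[(U^\top U)^{-1}]_{ii}$. These factors sum to at least

$$\|a\|^2+\frac{\|v\|^2}{l\alpha_t}\ge\frac{\gamma m_t}{2Kl}.$$

Make a replacement whose factor is at least $\gamma m_t/(2Kl^2)$. Then restore $l-t-1$ of the surviving $z_i$ to their original length. The other $t+1$ columns are settled at time $t+1$, since $xx^\top\preceq X_t\preceq G_{t+1}$.

We rescaled $l-t$ columns and restored one fewer. So the whole step multiplies the Gram determinant by at least $\gamma/(2Kl^3)$. After $l$ steps all columns are settled, and their Gram determinant is at most $(l\,y_l)^l$. This proves (11).

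*Growth.* Put $u_t=y_t/(\gamma Y)$. Lemma 1 and (2) give

$$u_{t+1}\ge u_t(1+1/u_t)^{1/l}\ge u_t^{1-1/l}.$$

By (11), a further $l\lceil\ln\ln(2Kl^4)\rceil$ rounds bring $u_t$ to at least $1/e$. While $u_t<1$, each round multiplies it by at least $2^{1/l}$. So $u_{t_0}\ge1$.

The recursion also gives $u_{t+1}\ge u_t+\frac1l\big(1-\frac1{2u_t}\big)$. Thus $u_{t_0+i}\ge1+i/(2l)$. Substituting this back,

$$u_{t_0+j}\ge1+\frac jl-\sum_{i<j}\frac1{2l+i}\ge\frac jl-\ln\Big(1+\frac jl\Big).$$

This proves the claim for $t\ge t_0$. For $t<t_0$ it is trivial. ∎

**Lemma 4.** *Under any sequence of metrics, the query rule of GeoSRM-A is $\gamma$-greedy for the preference pool with $\gamma=16/(\kappa^2q)$.*

**Proof.** Under a metric $A$, the rule scores an assortment $S$ by $\frac1{|S|}\sum\dot\mu\,z^\top A^{-1}z$. The sum is over its pairs, and the weights satisfy $\dot\mu\in[1/\kappa,1/4]$. The selected query scores at least as much as any single pair. Hence

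$$\tfrac12\langle Q_t,A^{-1}\rangle\ge\frac1{2\kappa}\max_z z^\top A^{-1}z\ge\frac{2\,m(A)}{\kappa q}.$$

The inserted curvature satisfies $\frac4\kappa Q_t\preceq X_t\preceq Q_t$, which gives the claim. ∎

**Proof of Proposition 1.** Inductively, $C_t=\operatorname{diag}(c_i)$ is supported on the first $l$ coordinates, and $c_j=0$ for some $j\le l$. That index beats every $i>l$ under either metric. If $n_i$ counts the selections of $i$, then $n_is_i=c_i+R_t$ for $i\le l$.

With a fixed regularizer, selecting $i$ requires $s_i/(\lambda+c_i)\ge s_l/\lambda$. So the $c_i$ stay bounded. This gives the frequencies and $R_T/T\to(\sum_{i\le l}1/s_i)^{-1}$.

For any design with probabilities $p_i$ and error $\Delta$, (10) gives $p_is_i\ge\Delta w_i$ for some $w_i\in[0,1]$ summing to $l$. Thus $1\ge\Delta\sum_{i\le l}1/s_i$. Since $R_T\le T\Delta_l^\star$, the limit equals $\Delta_l^\star$.

With compensation, index $i\le l$ has score $1/(n_i+\lambda/s_i)$, so $n_i/T\to1/l$. Then $lR_T/T=l\min_{i\le l}n_is_i/T\to s_l$, and Theorem 2 gives $\sigma_l(E^\star)=s_l$. ∎

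## C OMITTED PROOFS FOR SECTION 4

### C.1 Proof of Theorem 3

With fixed tie-breaking, the queries and metrics are deterministic. Let $\xi_t=\theta_t-\theta^\star$, so $\|\xi_t\|\le2B$. Nonexpansiveness of the projection and Lemma 1 give

$$\|\xi_{t+1}\|^2_{G_{t+1}}\le\|\xi_t\|^2_{G_t}+\|\xi_t\|^2_{Q_t}+4B^2(R_{t+1}-R_t)-2\eta\,g_t^\top\xi_t+\eta^2\|g_t\|^2_{G_{t+1}^{-1}}.$$

Each pair in a Plackett–Luce ranking has the Bradley–Terry marginal. With $\mu$ the sigmoid,

$$\mathbb E[g_t^\top\xi_t\mid\theta_t]=\sum_z\big(\mu(z^\top\theta_t)-\mu(z^\top\theta^\star)\big)z^\top\xi_t\ge\frac4\kappa\|\xi_t\|^2_{Q_t}.$$

Since $\eta=\kappa/8$, this cancels the term $\|\xi_t\|^2_{Q_t}$. Cauchy–Schwarz over the pairs gives $\|g_t\|^2_{G_{t+1}^{-1}}\le4q\langle Q_t,G_{t+1}^{-1}\rangle$. Summing over $t$ and using Lemma 1,

$$\mathbb E\|\xi_T\|^2_{G_T}\le4B^2\alpha_T+\frac{\kappa^2q}{16}\,l\ln\frac{y_T}\lambda.$$

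By AM–GM and (1), $y_T\le\lambda+qT/l$. So $\ln(y_T/\lambda)\le\ln(1+T/l)$. Also, $m_T\le1$ and $T\ln(1+m_T)\le l\ln(y_T/\lambda)$. Hence $m_T\le2l\ln(1+T/l)/T$.

Every feature difference $z$ has $zz^\top/4\in\mathcal Q$. Therefore

$$\mathrm{SubOpt}_T\le\max_z|z^\top\xi_T|\le2\sqrt{m_T}\,\|\xi_T\|_{G_T}.$$

Jensen's inequality and $2q\le K^2$ give the stated bound. The limit of $m_T\alpha_T$ follows from Theorem 2.

For the converse, give context $i$ two actions with features $\pm\sqrt{s_i}\,\mathbf e_i$, where $1\ge s_1>\dots>s_d>0$ and $s_{l+1}\ge c^2s_l$. This is the pool of Proposition 1, so context $l+1$ is never queried. The parameters $\pm B\mathbf e_{l+1}$ therefore give the same feedback law. Under one of them, the returned policy errs in that context with probability at least $1/2$. The gap there is $2B\sqrt{s_{l+1}}$. ∎

### C.2 Proof of Theorem 4

View $L$ as the Gram matrix of vectors $x_1,\dots,x_n$. Take $\mathcal Q=\{x_ix_i^\top\}$ and $K=2$.

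**Choosing the regularizer.** Run $l$ steps of pivoted Cholesky. If $L$ has rank less than $l$, every set is optimal. Otherwise we obtain a nonsingular $l\times l$ principal submatrix with smallest eigenvalue $s>0$.

Every $(l-1)$-dimensional subspace has a unit normal in the span of these $l$ vectors. Its squared inner products with them sum to at least $s$, so $\nu\ge s/l$. Set $\lambda=\varepsilon s/l\le\varepsilon\nu$.

**Solving the relaxation.** Run Algorithm 1 for $t_0$ rounds, and then continue with weighted insertions. Let $Z_t$ be $l$ plus the total weight inserted so far. Put

$$f_t=\frac{l\,y_t}{YZ_t},\qquad \chi_t=\frac{Z_tm_t}{l}.$$

The proof of (6) applies with the total weight in place of $t$, so $f_t\le1$. By (2), $\chi_tf_t\ge1$.

Stop when $\chi_t\le1+\varepsilon$. Otherwise, insert the most uncertain $x_ix_i^\top$ with weight $(Z_t/l)(1-1/\chi_t)$. By Lemma 1, this multiplies $y_t^l$ by at least $\chi_t$. Thus, if $\chi_t\ge1+\delta$ with $0<\delta\le1$,

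$$l\ln\frac{f_{t+1}}{f_t}\ge\ln\chi_t-1+\frac1{\chi_t}\ge\frac{\delta^2}8.$$

Lemma 3 gives $f_{t_0}\ge l/(t_0+l)$. So $\chi_t\le2$ occurs within $8t_0$ further rounds. Once $\chi_t\le1+2\delta$, we have $\ln(1/f_t)\le2\delta$, and at most $16l/\delta$ later rounds can have $\chi_t>1+\delta$. Halving $\delta$ repeatedly shows that the method stops after $O(t_0+l/\varepsilon)$ rounds.

At that time $m_t\le2l/Z_t\le1$. By (8), the normalized design $\Sigma=H_t/(Z_t-l)$ satisfies

$$l\,\Phi_l(\Sigma)\ge(1-\varepsilon)f_tY\ge(1-2\varepsilon)Y.$$

**Rounding.** We follow Nikolov (2015). Draw $l$ indices independently from the design. By Cauchy–Binet, their expected Gram determinant is $l!\,\mathrm{sym}_l(\Sigma)$, where $\mathrm{sym}_j$ is the $j$-th elementary symmetric polynomial of the eigenvalues.

By (10), the spectrum of $\Sigma$ is majorized by the $l$ numbers $\max\{\sigma_i(\Sigma),\Delta_l(\Sigma)\}$, $i\le l$, followed by zeros. Lemma 5(ii) gives $\mathrm{sym}_l(\Sigma)\ge\Phi_l(\Sigma)^l$. Since $l!\ge(l/e)^l$, the expectation is at least $((1-2\varepsilon)Y/e)^l$.

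Part 1 of Theorem 2, applied to the $l$ queries in any set $S'$, gives $\det L_{S',S'}\le Y^l$.

Given the first $j$ draws, the conditional expectation equals their Gram determinant times $(l-j)!\,\mathrm{sym}_{l-j}(P\Sigma P)$. Here $P$ projects onto the orthogonal complement of their span. The method of conditional expectations therefore finds $S$ in $\operatorname{poly}(N)$ operations, using only the selected points.

**Cost.** The sketch lies in the span of the selected points, so updating it costs $\operatorname{poly}(N)$. It remains to maintain the $n$ scores $x_i^\top G_t^{-1}x_i$, which start at $L_{ii}/\lambda$. By (9), inserting a weighted row $x$ gives

$$G'^{-1}=G^{-1}-\frac{G^{-1}xx^\top G^{-1}}{1+x^\top G^{-1}x}-\Big(\frac1\alpha-\frac1{\alpha+\rho}\Big)(I-\Pi).$$

Keep a subspace $V\supseteq\operatorname{range}C$ of dimension less than $l$, and the squared distances of all points to $V$. First enlarge $V$ by $x$. If its dimension is still below $l$, then $\rho=0$. Otherwise let $\Pi$ project onto it, update the scores, and remove from $V$ one unit vector in the kernel of $C'$.

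Each round thus needs the inner products of all points with at most three vectors: $G^{-1}x$, the added direction and the removed direction. All three are linear combinations of selected points. The inner products therefore cost $O(nN)$, using only the selected columns of $L$.

**Lower bound.** Take $n$ vectors in $\mathbb R^{l-1}\times\{0\}$, any $l-1$ of which are independent. Suppose the algorithm reads fewer than $(n-l)(l-1)/2$ entries of their Gram matrix and returns $S$. Then some $i\notin S$ shares a read entry with at most $l-2$ other indices.

Write $x_i=p+v$, where $p$ is its projection onto the span of those other vectors. Then $v\ne0$. Replace $x_i$ by $p+\|v\|\mathbf e_l$. No entry that was read changes, so the algorithm again returns $S$, whose determinant is zero. The new matrix has rank $l$, so its optimum is positive. ∎

## D OMITTED TECHNICAL LEMMAS

**Lemma 5** (von Neumann; Schur; see Marshall et al., 2011).

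*(i) For $C\succeq0$ and $E\succ0$, we have $\langle C,E^{-1}\rangle\ge\sum_{i\le d}\sigma_i(C)/\sigma_i(E)$.*

*(ii) If $u,v\in\mathbb R_{\ge0}^d$ and $v$ majorizes $u$, then every elementary symmetric polynomial is at least as large at $u$ as at $v$.*
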